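# Exact Convex Subspace Learning with Many Views

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-view subspace learning looks for one latent representation from which several sources of data can be reconstructed, each by its own bounded model. For two views, White, Yu, Zhang and Schuurmans showed that this non-convex problem equals a concave-convex trace norm problem. Their identity can fail with three views. We prove that it nevertheless holds exactly whenever the number of views is at most a constant times a stable rank, which measures in how many directions the reconstructed views differ. The optimal representation then needs only as many latent dimensions as the rank of the reconstruction. The condition is optimal up to the constant: on random data, the identity holds for a number of views proportional to the rank and fails at a larger multiple. The proof rests on a new fact about matrices. Every $m$-dimensional space of traceless symmetric matrices whose nonzero members have stable rank at least a constant times $m$ has zero diagonal in a common orthonormal basis.

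## 1 Introduction

A scene may be recorded by dozens of cameras, and a document may be translated into dozens of languages. *Multi-view subspace learning* summarizes such data by a shared low dimensional representation. Each source, or view, has its own reconstruction model, and these models are constrained separately so that the views do not compete for magnitude.

The resulting training problem is not convex. With one view it can be rewritten using the trace norm [2]. White et al. [1] found an exact reformulation for two views, in which the trace norm is maximized over a reweighting of the views, and they left more views to future work. Related min-max formulations have been used for clustering [4]. Beyond two views, however, the general guarantees give a constant factor approximation [3, 5] or take time exponential in the number of views [8]. Recent exactness results cover two quadratic forms, or families with special structure such as commutativity [7].

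In this paper we show that the two-view identity remains exact for a number of views that can grow *linearly* with the rank of the reconstruction. We also recover an optimal representation of the smallest dimension that this reconstruction allows. Our sufficient condition always holds for two views, so the result contains the main theorem of [1]. We then show that the condition holds with high probability on random data, and that it cannot be relaxed by more than a constant factor.

**Notation:** $A'$ is the transpose of $A$, and $\|\cdot\|$ is the Euclidean norm. The Frobenius, trace and spectral norms are $\|\cdot\|_F$, $\|\cdot\|_{\rm tr}$ and $\|\cdot\|_{\rm sp}$. The *stable rank* of $A\ne0$ is $\|A\|_F^2/\|A\|_{\rm sp}^2$. We write $A_{R,S}$ for a submatrix, $[A,X]=AX-XA$, and $\Delta_v$ for the probability simplex in $\mathbb R^v$.

## 2 Background

Suppose $t$ objects are observed in $v$ views. The data matrix $Z$ has row blocks $Z_j\in\mathbb R^{n_j\times t}$, and other matrices and vectors are partitioned in the same way. Let $L(\cdot;Z)$ be a finite convex loss that is bounded below, and let $\alpha,\beta_1,\dots,\beta_v>0$. The training problem is

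$$\min_{k,C,H}\ L(CH;Z)+\alpha\|H\|_{2,1}\quad\text{s.t.}\quad C_{:,i}\in\mathcal C:=\{\mathbf c:\|\mathbf c_j\|\le\beta_j\ \forall j\}\ \text{ for all } i. \tag{1}$$

Here $C$ has $k$ columns and $\|H\|_{2,1}=\sum_i\|H_{i,:}\|$. The factors can be eliminated as follows.

**Proposition 1** ([1, Proposition 2]; see [3] for general $\mathcal C$). *The minimum of $\|H\|_{2,1}$ over feasible factorizations $CH=\hat Z$ is a norm $|||\hat Z|||^*$, whose dual is*
$$|||\Gamma|||=\max_{\|\mathbf h\|\le1}\sum_j\beta_j\|\Gamma_j\mathbf h\|.$$

Thus (1) is the minimum of $L(\hat Z;Z)+\alpha|||\hat Z|||^*$. For $\eta\in\Delta_v$, let $F_\eta$ be block diagonal with blocks $(\sqrt{\eta_j}/\beta_j)I_{n_j}$, and consider

$$\min_{\hat Z}\ L(\hat Z;Z)+\alpha\,\nu(\hat Z),\qquad \nu(\hat Z):=\max_{\eta\in\Delta_v}\|F_\eta\hat Z\|_{\rm tr}. \tag{2}$$

Theorem 5 of [1] states that (1) equals (2) when $v=2$, and that the minimum and maximum can be exchanged. Its proof uses the existence of rank one solutions to semidefinite programs with two constraints [6].

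That argument stops at two views, and some hypothesis is needed to go further. For example, if all $n_j=\beta_j=1$ and $\Gamma\Gamma'$ is a graph Laplacian, then $|||\Gamma|||^2$ is four times the maximum cut. Our aim is to find a hypothesis of the right order.

## 3 Reformulation

One direction of the identity holds for every $v$.

**Lemma 2.** *We have $\nu(\hat Z)\le|||\hat Z|||^*$, and*
$$(1)\ \ge\ (2)=\max_{\eta\in\Delta_v}\inf_{\hat Z}\ L(\hat Z;Z)+\alpha\|F_\eta\hat Z\|_{\rm tr}.$$

*Proof.* Every $\mathbf c\in\mathcal C$ has $\|F_\eta\mathbf c\|\le1$, so $\|F_\eta CH\|_{\rm tr}\le\|H\|_{2,1}$. Put $G_j=\hat Z_j'\hat Z_j/\beta_j^2$. As in [1], the function $\|F_\eta\hat Z\|_{\rm tr}=\operatorname{tr}\big[(\sum_j\eta_jG_j)^{1/2}\big]$ is concave in $\eta$. Sion's minimax theorem [14] now applies. ■

To obtain equality we will factor $\hat Z$ explicitly. The first step is to describe the optimal weights.

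**Lemma 3.** *Let $\hat Z\ne0$ and let $\eta$ attain $\nu(\hat Z)$. The matrix $\Omega=(\sum_j\eta_jG_j)^{1/2}$ does not depend on the choice of maximizer, and its range is the row space of $\hat Z$. On that space, the matrices $K_j=\Omega^{-1/2}G_j\Omega^{-1/2}$ satisfy*
$$\sum_j\eta_jK_j=\Omega,\qquad \operatorname{tr}K_j\le\operatorname{tr}\Omega=\nu(\hat Z),$$
*and the inequality is an equality when $\eta_j>0$.*

*Proof.* Uniqueness follows from strict concavity of $M\mapsto\operatorname{tr}M^{1/2}$ [13]. Work on the row space, where $\sum_jG_j\succ0$. Suppose $\Omega$ is singular, and move $\eta$ a fraction $s$ of the way to the uniform weights. The objective gains order $\sqrt s$ from a zero eigenvalue and loses $O(s)$ from the others, contradicting optimality.

Hence $\Omega\succ0$, and the objective has partial derivatives $\frac12\operatorname{tr}K_j$. The identity $\sum_j\eta_jK_j=\Omega$ holds by definition. The derivative towards the $j$th vertex is therefore $\frac12(\operatorname{tr}K_j-\operatorname{tr}\Omega)$. These numbers are nonpositive and their $\eta$-average is zero. ■

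Call a traceless linear combination of $K_1,\dots,K_v$ a *contrast*. The contrasts form a space $\mathcal A(\hat Z)$ of dimension at most $v-1$. Define the **contrast rank**

$$\rho(\hat Z):=\min_{0\ne A\in\mathcal A(\hat Z)}\frac{\|A\|_F^2}{\|A\|_{\rm sp}^2},$$

with $\rho=\infty$ if $\hat Z=0$ or all contrasts vanish. It is large when every difference between the views is spread over many latent directions. The differences themselves may be large or small.

An orthonormal basis $\mathbf o_1,\dots,\mathbf o_r$ *hollows* a space $\mathcal A$ of symmetric matrices if $\mathbf o_a'A\mathbf o_a=0$ for all $a$ and all $A\in\mathcal A$.

**Lemma 4.** *Let $\hat Z$ have rank $r\ge1$.*

*(a) If an orthonormal basis of the row space hollows $\mathcal A(\hat Z)$, then*
$$C_{:,a}=\frac{\hat Z\,\Omega^{-1/2}\mathbf o_a}{\sqrt{w_a}},\qquad H_{a,:}=\sqrt{w_a}\;\mathbf o_a'\Omega^{1/2},\qquad w_a=\mathbf o_a'\Omega\,\mathbf o_a \tag{3}$$
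*is a feasible factorization of $\hat Z$ with $k=r$ and $\|H\|_{2,1}=\nu(\hat Z)$.*

*(b) Suppose all $\eta_j>0$ and no $\mathbf x\ne0$ in the row space makes all the numbers $\mathbf x'K_j\mathbf x$ equal. Then $|||\hat Z|||^*>\nu(\hat Z)$.*

*Proof.* (a) Summing over the basis gives $CH=\hat Z$ and $\|H\|_{2,1}=\sum_aw_a=\operatorname{tr}\Omega$. The matrix $K_j-(\operatorname{tr}K_j/\operatorname{tr}\Omega)\Omega$ is a contrast, so $\mathbf o_a'K_j\mathbf o_a\le w_a$ by Lemma 3. Block $j$ of $C_{:,a}$ has squared norm $\beta_j^2\,\mathbf o_a'K_j\mathbf o_a/w_a\le\beta_j^2$.

(b) Let $\Gamma_j=\eta_j\beta_j^{-2}\hat Z_j\Omega^{-1}$, extended by zero off the row space. Then $\operatorname{tr}(\Gamma'\hat Z)=\nu(\hat Z)$. For a unit vector $\mathbf h$ in the row space and $\mathbf x=\Omega^{-1/2}\mathbf h$, strict concavity of the square root gives
$$\sum_j\beta_j\|\Gamma_j\mathbf h\|=\sum_j\eta_j\sqrt{\mathbf x'K_j\mathbf x}<\sqrt{\mathbf x'\Omega\mathbf x}=1.$$
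By compactness $|||\Gamma|||<1$, and duality proves the claim. ■

Part (b) already applies to three scalar views. Take $\beta_j=1$ and let the rows of $\hat Z$ be three unit vectors in the plane that sum to zero. Uniform weights are optimal by symmetry and concavity, and three numbers of equal nonzero magnitude cannot sum to zero.

The next theorem supplies the basis required by part (a). It is proved in Section 4.

**Theorem 5.** *There is an absolute constant $c_0>0$ with the following property. Let $\mathcal A$ be an $m$-dimensional space of traceless real symmetric $r\times r$ matrices whose nonzero members have stable rank at least $\rho$. If $m\le\max\{1,c_0\rho\}$, then some orthonormal basis hollows $\mathcal A$.*

Combining these statements gives the main result.

**Theorem 6.** *Let $\hat Z^\star$ minimize (2), and suppose that*
$$v\le\max\{2,\ c_0\,\rho(\hat Z^\star)\}.$$
*Then*
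$$(1)=\min_{\hat Z}\Big\{L(\hat Z;Z)+\alpha\max_{\eta\in\Delta_v}\|F_\eta\hat Z\|_{\rm tr}\Big\}=\max_{\eta\in\Delta_v}\inf_{\hat Z}\Big\{L(\hat Z;Z)+\alpha\|F_\eta\hat Z\|_{\rm tr}\Big\}. \tag{4}$$
*Moreover, (1) has a global minimizer with $CH=\hat Z^\star$ and $k=\operatorname{rank}(\hat Z^\star)$.*

*Proof.* If $\hat Z^\star=0$, use the empty factorization. Otherwise Theorem 5 applies to $\mathcal A(\hat Z^\star)$, and Lemma 4(a) gives factors with the stated $k$. In both cases the objective equals (2), so the factors are optimal by Lemma 2. ■

In particular, (4) remains true if the latent dimension in (1) is fixed at any $k\ge\operatorname{rank}(\hat Z^\star)$.

## 4 Efficient Training Procedure

As in [1], training has two stages.

**Recovering an optimal $\hat Z$:** Problem (2) is convex. In its maximin form, the outer problem is a concave maximization in $v-1$ variables, and the inner problem has a weighted trace norm penalty.

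**Recovering $C$ and $H$ from $\hat Z$:** By (3), it suffices to find a hollowing basis. We draw a random rotation $O$ and correct it to $Oe^X$, where $X$ is skew-symmetric. The correction uses the iteration of Graves [15].

**Lemma 7.** *Let $D$ be a linear map between finite dimensional normed spaces such that every $y$ has a preimage of norm at most $\mu\|y\|$. Suppose $\Phi-D$ is $1/(2\mu)$-Lipschitz on the ball of radius $\varepsilon$ about zero, and $\|\Phi(0)\|\le\varepsilon/(2\mu)$. Starting from $x_0=0$, let $x_{i+1}-x_i$ be a least norm solution of $Dx=-\Phi(x_i)$. Then $\|x_i\|\le2\mu\|\Phi(0)\|$ and $\|\Phi(x_i)\|\le2^{-i}\|\Phi(0)\|$, and the iterates converge to a zero of $\Phi$.*

*Proof.* We have $\Phi(x_{i+1})=(\Phi-D)(x_{i+1})-(\Phi-D)(x_i)$. Inductively, each step halves the residual, and step $i$ has length at most $\mu2^{-i}\|\Phi(0)\|$. ■

We use this iteration twice. The first use splits the space in half, keeping the matrices traceless and nearly preserving their stable rank. Below, $\mathcal A$ is an $m$-dimensional space of traceless symmetric $r\times r$ matrices, $m\ge1$, and $O$ is uniform on $SO(r)$.

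**Lemma 8.** *There are absolute constants $b_0\ge3$ and $b_1>0$ such that the following holds. Let $q\ge m$, $r\ge b_0q$ and $\tau\ge q^{-1/2}$, and suppose $\|A\|_{\rm sp}\le\tau\|A\|_F$ on $\mathcal A$. With probability at least $1-e^{-q}$, Lemma 7 produces a rotation $Oe^X=[Q_1\ Q_2]$, where $Q_1$ has $\lfloor r/2\rfloor$ columns, with this property: for every nonzero $A\in\mathcal A$, both matrices $Q_i'AQ_i$ are nonzero and traceless, and*
$$\|Q_i'AQ_i\|_{\rm sp}\le\tau\big(1+b_1(q/r)^{1/4}\big)\|Q_i'AQ_i\|_F.$$

The second use finishes the construction once the stable rank is comparable to the dimension.

**Lemma 9.** *For every $\kappa\ge1$ there is $\gamma\in(0,1]$ such that the following holds. Suppose $m\le\gamma r$ and $\|A\|_{\rm sp}\le\kappa\|A\|_F/\sqrt r$ on $\mathcal A$. With probability at least $1-e^{-\gamma r}$, Lemma 7 produces a rotation $Oe^X$ whose columns hollow $\mathcal A$.*

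The proofs are in Appendices A and B. The main difficulty is in Lemma 9, which solves $m(r-1)$ equations, a constant fraction of the dimension of $SO(r)$. To control the nonlinear terms, the correction must be small in *spectral* norm. We obtain this by duality, from a uniform lower bound on the trace norm of sums of commutators.

*Proof of Theorem 5.* The case $m\le1$ is classical [10]. A traceless form vanishes on some unit vector and remains traceless on its orthogonal complement, so induction applies.

Otherwise take any $q$ with $m/c_0\le q\le\rho$, and note that $r\ge\rho\ge q$. Starting with $\tau=q^{-1/2}$, apply Lemma 8 to every piece of dimension at least $b_0q$. Along each branch the dimensions decrease geometrically, so the factors $1+b_1(q/r)^{1/4}$ have a product bounded by an absolute constant $b_2$. (Repeated halving with summable losses is a familiar device; see, e.g., [16].)

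The final pieces have dimension between $q$ and $b_0q$. They therefore satisfy the norm hypothesis of Lemma 9 with $\kappa=b_2\sqrt{b_0}$. Set $c_0=\gamma(\kappa)/3$. Then $m\le\gamma q$, so each piece has a hollowing basis. The union of these bases hollows $\mathcal A$. ■

**Cost and certification:** Suppose also that $\log r\le c_0\rho$, and take $q=\max\{m,\log r\}/c_0$. There are at most $2r$ random draws, and they all succeed with probability at least $1-2re^{-\gamma q}\ge1/2$. Each correction step is a least squares problem or a spectral norm minimization under linear equations, of size polynomial in $r$ and $v$.

If every correction is stopped after $i$ steps, the resulting basis satisfies $|\mathbf o_a'A\mathbf o_a|=O(2^{-i}\log r)\|A\|_F$; see Appendix A.2. The procedure never needs to compute $\rho$. By Lemma 2, comparing the objective of any feasible output with (2) certifies its quality.

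## 5 Comparisons

**Two-view learning.** For $v=2$, Theorem 6 gives [1, Theorem 5] with no further assumption. In that case the bound $k=\operatorname{rank}(\hat Z^\star)$ uses only the classical one-matrix argument, which is equivalent to the rank one decomposition of Sturm and Zhang [11]. The new range is $3\le v\le c_0\rho$.

**Relaxations with more views.** The guarantees in [3, 5] apply to every input but lose a constant factor. Algebraic methods handle $v$ quadratic constraints in $n$ variables in time $n^{O(v)}$ [8]. Peregudin [7] proves an exact eigenvalue formula for power means of quadratic forms, which include the square of the dual norm $|||\Gamma|||$. His convexity hypothesis is automatic for two forms and for commuting forms. Such a formula concerns a single optimal column, whereas Theorem 6 constructs a complete factorization and assumes no algebraic relation between the views.

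**Quadratic equations.** The closest result to Theorem 5 that we know is due to Barvinok and Rudelson [9]. Let $A_1,\dots,A_m$ be a Frobenius-orthonormal basis of $\mathcal A$. They find one common nonzero solution of $\mathbf x'A_i\mathbf x=0$ when $\|\sum_iA_i^2\|_{\rm sp}\le c/m$, for a small absolute constant $c$.

Their condition is easy to check and implies $\rho\ge m/c$. Taking traces shows that it also forces $m\le\sqrt{cr}$. Theorem 5 permits $m$ proportional to $r$ and gives $r$ mutually orthogonal solutions. Without a rank hypothesis, Damm and Faßbender [12] show that one matrix can be hollowed while a second is hollowed except for two entries.

## 6 Results on Random Data

We now verify the hypothesis of Theorem 6 directly from a data model, and show that its order is optimal.

**Data model.** Let every view have dimension $d$ and radius $\beta_j=1$, and let $L(\hat Z;Z)=\frac12\|\hat Z-Z\|_F^2$. Rescale the data so that $\alpha=v$. Suppose
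$$Z=\sqrt v\,US,$$
where $S$ is a fixed $t\times t$ matrix and $U$ is uniform among $vd\times t$ matrices with orthonormal columns. A factor model with i.i.d. Gaussian loadings and i.i.d. Gaussian noise has this form after conditioning on $Z'Z$.

Fix $\kappa\ge2$. Assume that $\|S\|_{\rm sp}\le\kappa$ and that at least $t/\kappa$ singular values of $S$ are at least $2$.

**Theorem 10.** *There are an absolute constant $c_1\ge1$ and constants $c_2,c_3>0$ depending only on $\kappa$ such that the following holds. If $2\le v\le2c_1t$ and $d\ge c_2t$, then with probability tending to one as $t\to\infty$:*

*(a) The minimizer of (2) satisfies $\rho(\hat Z^\star)\ge c_3t$. Its rank is at most the number of singular values of $S$ that are at least $1/2$.*

*(b) If $v\ge c_1t$, then (1) is strictly larger than (2).*

The proof is in Appendix C. By part (a), the convex problem discards the weak directions and solves (1) exactly for up to $c_0c_3t$ views.

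Taking $v=\lceil c_1t\rceil$ in both parts gives arbitrarily large instances with $v=O(\rho)$ on which (4) fails. Thus the bound $v\le c_0\rho$ in Theorem 6 can be improved only in its constant.

## 7 Conclusion

The concave-convex formulation of multi-view subspace learning is exact for a number of views proportional to the contrast rank. In this range it also yields an optimal representation whose dimension is the rank of the reconstruction. The constant from our proof is small, and we have not optimized it. Finding the best constant, and the precise transition point for random data, remain open.

# Supplementary Material

## A Proof of Lemma 8

### A.1 Standard estimates

Throughout the appendices, $c$ and $c'$ are positive absolute constants that may change between occurrences. Let $O=[\mathbf o_1,\dots,\mathbf o_r]$ be uniform on $SO(r)$, with $r\ge3$.

*Concentration* [17, Chapter 5]. If $f$ is $\ell$-Lipschitz in the Frobenius metric, then
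$$\Pr\big(|f(O)-\mathbb Ef(O)|>u\big)\le2\exp(-cru^2/\ell^2). \tag{5}$$

*Nets* [18, Chapter 4]. For $0<\zeta<1$, the unit ball and the unit sphere in dimension $m$ have $\zeta$-nets of size at most $(3/\zeta)^m$. The maximum of a seminorm on the sphere is at most $(1-\zeta)^{-1}$ times its maximum on such a net. The spectral norm of a matrix is at most twice the largest absolute value of its bilinear form on $1/4$-nets. For a symmetric matrix, the quadratic form suffices.

*Moments.* For traceless symmetric $A$ and $a\ne b$,
$$\mathbb E(\mathbf o_a'A\mathbf o_a)^2=\frac{2\|A\|_F^2}{r(r+2)},\qquad \mathbb E(\mathbf o_b'A\mathbf o_a)^2=\frac{\|A\|_F^2}{(r-1)(r+2)}. \tag{6}$$
The first identity is the fourth moment formula on the sphere. The second follows by summing the squared entries of $O'AO$.

*Linearization.* Write $e^{-X}Ae^X=A+[A,X]+R_A(X)$. The term of order $i$ is $1/i!$ times a signed sum of $2^i$ products. For $\varepsilon\le1/2$ we have $\sum_{i\ge2}2^ii\varepsilon^{i-1}/i!\le8\varepsilon$. Telescoping each product gives
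$$\|R_A(X)-R_A(Y)\|_{\rm sp}\le8\varepsilon\|A\|_{\rm sp}\|X-Y\|_{\rm sp}\quad\text{if }\|X\|_{\rm sp},\|Y\|_{\rm sp}\le\varepsilon, \tag{7}$$
$$\|R_A(X)-R_A(Y)\|_{\rm tr}\le8\varepsilon\|A\|_{\rm sp}\|X-Y\|_F\quad\text{if }\|X\|_F,\|Y\|_F\le\varepsilon. \tag{8}$$
For (8), note that each product has at least two factors other than $A$.

### A.2 Splitting the space

Put $\epsilon=(q/r)^{1/4}$, which is as small as we wish when $b_0$ is large. Note that $\epsilon^2r\ge q\ge1$. Split $O=[O_1\ O_2]$ as in the lemma, and let $p_i\in[1/3,2/3]$ be the fraction of the columns in $O_i$.

Fix $A\in\mathcal A$ with $\|A\|_F=1$. We claim that, except with probability $e^{-4\epsilon^2r}$, for $i=1,2$,
$$|\operatorname{tr}O_i'AO_i|=O(\epsilon),\qquad \|O_i'AO_i\|_F=p_i+O(\epsilon),\qquad \|O_i'AO_i\|_{\rm sp}\le(p_i+O(\epsilon))\tau. \tag{9}$$
The trace is $2$-Lipschitz in $O$ and has mean zero. The squared Frobenius norm is $4$-Lipschitz and has mean $p_i^2+O(1/r)$ by (6). The first two claims therefore follow from (5).

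For the third, let $\mathcal V$ be spanned by the eigenvectors of $A$ whose eigenvalues exceed $\epsilon\tau$ in magnitude. Then $\dim\mathcal V\le(\epsilon\tau)^{-2}\le\epsilon^2r$. By (5) and a $1/4$-net, $\|O_i'\mathbf x\|^2=p_i+O(\epsilon)$ for all unit $\mathbf x\in\mathcal V$, with the required probability. The part of $A$ on $\mathcal V$ thus contributes at most $(p_i+O(\epsilon))\tau$ to the spectral norm. The remainder contributes at most $\epsilon\tau$.

The unit sphere of $\mathcal A$ has an $\epsilon$-net of size at most $(3/\epsilon)^m\le e^{3\epsilon^2r}$. All three quantities in (9) are seminorms of $A$. Hence, with probability at least $1-e^{-q}$, the estimates (9) hold for every unit $A\in\mathcal A$, with larger absolute constants.

It remains to remove the traces. Let $\Pi$ project onto the first $\lfloor r/2\rfloor$ coordinates, and write $\tilde A=O'AO$. For skew-symmetric $X$, define $\Phi(X)\in\mathcal A$ by
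$$\operatorname{tr}(\Phi(X)A)=\operatorname{tr}(\Pi e^{-X}\tilde Ae^X)\qquad(A\in\mathcal A).$$
Use Frobenius norms on both spaces. The derivative $D$ at zero satisfies $\operatorname{tr}((DX)A)=\operatorname{tr}([\Pi,\tilde A]X)$. The matrix $[\Pi,\tilde A]$ is skew-symmetric, and for unit $A$, (9) gives
$$\|[\Pi,\tilde A]\|_F^2=1-p_1^2-p_2^2+O(\epsilon)\ge1/4.$$
So $D$ has a right inverse of norm at most $2$. By (8), $\Phi-D$ is $1/4$-Lipschitz on the ball of radius $1/32$. Also $\|\Phi(0)\|_F=O(\epsilon)$.

Lemma 7 gives a zero with $\|X\|_F=O(\epsilon)$. The first compression is now traceless, and so is the second because $\operatorname{tr}A=0$. Conjugation by $e^X$ changes $\tilde A$ by $O(\epsilon)$ in Frobenius norm and $O(\epsilon\tau)$ in spectral norm. The last two estimates in (9) therefore persist, and their ratio proves the lemma. ■

**Stopping early.** After $i$ steps the traces are $O(2^{-i}\epsilon)$. Subtract from each compression the multiple of the identity that makes it traceless. This preserves (9) and changes each diagonal entry by $O(2^{-i})\|A\|_F$. Summing over the $O(\log r)$ levels and adding the residual in Lemma 9 gives the bound stated in Section 4.

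## B Proof of Lemma 9

Give $\mathcal A$ the inner product $\langle A,B\rangle=\operatorname{tr}(AB)/r$ and the corresponding norm $|A|$, so that $\|A\|_{\rm sp}\le\kappa|A|$. The positive constants $\gamma_0,\dots,\gamma_5$ and $\theta$ below depend only on $\kappa$. We choose $\gamma$ last. Since $1\le m\le\gamma r$, a small $\gamma$ makes both $m/r$ and $1/r$ small.

For a tuple $\mathbf A=(A_1,\dots,A_r)\in\mathcal A^r$, define
$$M=[A_1\mathbf o_1,\dots,A_r\mathbf o_r],\qquad T(\mathbf A)=O'M-M'O.$$
Thus $T(\mathbf A)_{ba}=\mathbf o_b'(A_a-A_b)\mathbf o_a$, and
$$\|T(\mathbf A)\|_{\rm tr}\le2\kappa\sum_a|A_a|. \tag{10}$$
We will show that, except with probability exponentially small in $r$,
$$\|T(\mathbf A)\|_{\rm tr}\ge\gamma_0\min_{B\in\mathcal A}\sum_a|A_a-B|\qquad\text{for all }\mathbf A\in\mathcal A^r. \tag{11}$$

### B.1 Bounded tuples

Fix index sets $R,S$ with $s=|S|\ge1$. Call $\mathbf A$ *admissible* if it vanishes outside $S$ and $|A_a|\le1$ for all $a$. Put
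$$V(\mathbf A)=\frac1r\sum_{b\in R,\,a\in S}|A_a-A_b|^2.$$

First fix an admissible tuple. For unit $\mathbf x,\mathbf y$, the function $\mathbf x'M\mathbf y$ is linear in $O$, has mean zero and is $\kappa$-Lipschitz. By (5) and nets, $\|T\|_{\rm sp}\le c'\kappa$ except with probability $e^{-r}$.

Also $\|T\|_F^2\le4\kappa^2s$ always, and (6) gives $\mathbb E\|T_{R,S}\|_F^2\ge V/2$. Since $\|T_{R,S}\|_F^2\le\|T\|_{\rm sp}\|T_{R,S}\|_{\rm tr}$, there is $\gamma_1\le1$ with
$$\mathbb E\|T_{R,S}\|_{\rm tr}\ge\gamma_1\big(V-8\kappa^2se^{-r}\big).$$

For another rotation $\bar O$, with corresponding matrix $\bar M$, both $\|M-\bar M\|_{\rm tr}$ and $\|(O-\bar O)'\bar M\|_{\rm tr}$ are at most $\kappa\sqrt s\,\|O-\bar O\|_F$. Hence $\|T_{R,S}\|_{\rm tr}$ is $4\kappa\sqrt s$-Lipschitz. For any fixed $\delta\in(0,1)$ and large $r$, (5) yields
$$\Pr\big(\|T_{R,S}\|_{\rm tr}<\gamma_1V-\delta s/2\big)\le2e^{-2\gamma_2\delta^2rs}.$$

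Changing each entry of an admissible tuple by at most $\zeta$, within the admissible set, changes the trace norm by at most $2\kappa s\zeta$ and $V$ by at most $8s\zeta$. Take a union bound over a product net with $\zeta=\delta/(4\kappa+16)$, of size at most $(3/\zeta)^{ms}$. If $\gamma$ is small enough in terms of $\delta$ and $\kappa$, then except with probability $2e^{-\gamma_2\delta^2rs}$,
$$\|T(\mathbf A)_{R,S}\|_{\rm tr}\ge\gamma_1V(\mathbf A)-\delta s\qquad\text{for all admissible }\mathbf A. \tag{12}$$

We apply (12) to two families of index sets.

**Family 1.** Take $\delta=\gamma_1/4$ and all disjoint $R,S$ with $|R|\ge r-r/\theta$. There are at most $(e\theta)^{r/\theta}$ choices of $R$ and $r^s$ choices of $S$ of size $s$. Choose $\theta\ge5$ so large that $(e\theta)^{1/\theta}\le e^{\gamma_2\delta^2/4}$. For large $r$, the total failure probability is at most $\sum_{s\ge1}2e^{-\gamma_2\delta^2rs/2}$.

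**Family 2.** Take all $R=S$ of size at least $r/2$, with a constant $\delta=\delta_*(\kappa)$ specified below. The total failure probability is at most $2^{r+1}e^{-\gamma_2\delta_*^2r^2/2}$.

From now on assume that (12) holds for both families.

### B.2 Arbitrary tuples

Subtracting a common matrix from all entries does not change $T$. After also rescaling, it suffices to prove (11) when
$$\sum_a|A_a|=\min_B\sum_a|A_a-B|=r.$$
Let $R=\{a:|A_a|\le\theta\}$ and $\ell=\sum_{a\in R}|A_a|$. At most $r/\theta$ indices lie outside $R$. Write $\mathbf A=\mathbf A^{\rm lo}+\mathbf A^{\rm hi}$ for the parts on and off $R$.

**The large entries.** Order the indices outside $R$ by decreasing $|A_a|$. Let $S$ consist of the first $s$ of them, and let $u_s$ be the smallest norm among these. Let $N$ be the $R\times S$ matrix with entries $\mathbf o_b'A_a\mathbf o_a/|A_a|$.

Apply (12) for Family 1 to the tuple with entries $A_a/|A_a|$ on $S$. It has $V\ge s/2$, so $\|N\|_{\rm tr}\ge\gamma_1s/4$. Also $\|N\|_F\le\kappa\sqrt s$. Singular values below $\gamma_1/8$ contribute at most $\gamma_1s/8$ to the trace norm. By Cauchy–Schwarz, at least $\gamma_3s$ singular values of $N$ are at least $\gamma_1/8$, where $\gamma_3=(\gamma_1/(8\kappa))^2$.

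Since $T(\mathbf A^{\rm hi})_{R,S}=N\operatorname{diag}(|A_a|)_{a\in S}$, the singular values, in decreasing order, satisfy
$$\sigma_{\lceil\gamma_3s\rceil}\big(T(\mathbf A^{\rm hi})\big)\ge\gamma_1u_s/8.$$
Each integer equals $\lceil\gamma_3s\rceil$ for at most $2/\gamma_3$ values of $s$. Summing over $s$ gives
$$\|T(\mathbf A^{\rm hi})\|_{\rm tr}\ge\gamma_4(r-\ell),\qquad \gamma_4=\gamma_1\gamma_3/16.$$
Put $\gamma_5=\gamma_4/(2\gamma_4+4\kappa)$. If $\ell\le\gamma_5r$, then (10) gives
$$\|T(\mathbf A)\|_{\rm tr}\ge\gamma_4(r-\ell)-2\kappa\ell\ge\gamma_4r/2.$$

**The small entries.** Suppose instead that $\ell>\gamma_5r$. For $B\in\mathcal A$ put $f(B)=\sum_{a\in R}|A_a-B|$. The normalization gives $f(B)\ge\ell-|B|r/5$, and the triangle inequality gives $f(B)\ge4|B|r/5-\ell$. Adding four times the first inequality to the second shows that $f(B)\ge\ell/2$.

Apply this with $B=A_b$ for each $b\in R$, and use Cauchy–Schwarz:
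$$\frac1r\sum_{a,b\in R}|A_a-A_b|^2\ge\frac{\ell^2}{8r}\ge\frac{\gamma_5^2r}{8}.$$
The tuple $\mathbf A^{\rm lo}/\theta$ is admissible for $S=R$. With $\delta_*=\gamma_1\gamma_5^2/(16\theta^2)$, inequality (12) for Family 2 gives
$$\|T(\mathbf A)\|_{\rm tr}\ge\|T(\mathbf A^{\rm lo})_{R,R}\|_{\rm tr}\ge\theta\delta_*r.$$
This proves (11) with $\gamma_0=\min\{\gamma_4/2,\theta\delta_*\}\le1$.

### B.3 Correcting the basis

Give the skew-symmetric matrices the spectral norm. Give $\mathcal Y=\{\mathbf Y\in\mathcal A^r:\sum_aY_a=0\}$ the norm $\max_a|Y_a|$. Define $\Phi$ by
$$\langle\Phi(X)_a,A\rangle=(e^{-X}O'AOe^X)_{aa}\qquad(A\in\mathcal A).$$
It takes values in $\mathcal Y$ because $\mathcal A$ is traceless, and its zeros give hollowing bases. Its derivative $D$ at zero satisfies
$$\sum_a\langle(DX)_a,A_a\rangle=2\sum_{a,b}(\mathbf o_b'A_a\mathbf o_a)X_{ba}=\operatorname{tr}\big(T(\mathbf A)'X\big).$$
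Since $T(\mathbf A)$ is skew-symmetric, the maximum of this expression over the unit ball is $\|T(\mathbf A)\|_{\rm tr}$.

If $\mathbf Y\in\mathcal Y$ has norm at most $\gamma_0$, then by (11),
$$\sum_a\langle Y_a,A_a\rangle\le\gamma_0\min_B\sum_a|A_a-B|\le\|T(\mathbf A)\|_{\rm tr}.$$
No linear functional therefore separates $\mathbf Y$ from the image of the unit ball under $D$. That image is compact and convex, so it contains $\mathbf Y$. Thus we may take $\mu=1/\gamma_0$ in Lemma 7.

By (7), $\Phi-D$ is $\gamma_0/2$-Lipschitz on the ball of radius $\varepsilon=\gamma_0/(16\kappa)$. For $|A|=1$, the variable $\mathbf o_a'A\mathbf o_a$ has mean zero and is $2\kappa$-Lipschitz. By (5) and a $1/2$-net,
$$\Pr\big(\|\Phi(0)\|>\varepsilon\gamma_0/2\big)\le2r\,6^m\exp(-cr\varepsilon^2\gamma_0^2/\kappa^2).$$
For small enough $\gamma$, all the failure probabilities sum to at most $e^{-\gamma r}$. Lemma 7 completes the proof. ■

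## C Proof of Theorem 10

By orthogonal invariance, assume $S=\operatorname{diag}(s_i)\succeq0$. Write $U=X(X'X)^{-1/2}$, where $X$ is a standard Gaussian matrix with blocks $X_j\in\mathbb R^{d\times t}$. Define
$$P=\Big(\frac{X'X}{vd}\Big)^{-1/2},\qquad B_j=P\,\frac{X_j'X_j}{d}\,P,\qquad W(\lambda)=\sum_j\lambda_j\Big(\frac{X_j'X_j}{d}-I\Big).$$
Then $B_j=vU_j'U_j$, $\sum_jB_j=vI$ and $Z_j'Z_j=SB_jS$. Also set
$$\omega_i=\max\{s_i-1,0\},\quad \Omega_0=\operatorname{diag}(\omega_i),\quad J=\{i:s_i\ge2\},\quad \xi_j=\operatorname{tr}((B_j-I)\Omega_0).$$
Implicit constants may depend on $\kappa$, but not on $c_2$. We choose $c_2$ last, and large enough that $d\ge t+v$.

### C.1 Four likely events

Each of the following holds with probability tending to one.

**(E1)** *For all unit $\lambda$, $\|W(\lambda)\|_{\rm sp}\le c'\sqrt{(t+v)/d}$.*

For fixed unit $\lambda$ and $\mathbf y$, Bernstein's inequality [18] gives
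$$\Pr\big(|\mathbf y'W(\lambda)\mathbf y|>u\big)\le2e^{-cd\min\{u^2,u\}}.$$
Take nets in both variables. In particular, $P$ and all the matrices $X_j'X_j/d$ and $B_j$ are within $O(\sqrt{t/d})$ of $I$. For large $c_2$, their eigenvalues lie in $[1/2,2]$.

**(E2)** *For all unit $\lambda$, $\|W(\lambda)_{J,J}\|_F\ge c|J|/\sqrt d$.*

Split $J$ into nearly equal parts $J_1,J_2$ and condition on the columns of $X$ in $J_2$. By (E1), we may assume that their Gram matrix in each view is at least $(d/2)I$. For fixed $\lambda$, the rows of $W(\lambda)_{J_1,J_2}$ are then independent centered Gaussians with covariance at least $I/(2d)$. The chi-square lower tail gives the claim except with probability $e^{-c|J|^2}$. By (E1), a net of size $e^{O(v)}=e^{O(t)}$ extends it to all $\lambda$.

**(E3)** *If $v\ge c_1t$, then for all unit $\mathbf y$ the vector $(\|X_j\mathbf y\|^2/d)_{j\le v}$ has distance at least $c\sqrt{v/d}$ from the constant vectors.*

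Fix $\mathbf y$ and group the views into disjoint pairs. By the central limit theorem, the two entries in a pair differ by at least $c/\sqrt d$ with probability at least $1/2$. The pairs are independent, so the claim fails with probability at most $e^{-cv}$. By (E1) and duality, the vector is $c'\sqrt{v/d}$-Lipschitz in $\mathbf y$ on the sphere. A net of size $e^{c't}$ completes the argument when $c_1$ is a large absolute constant.

**(E4)** *$\|\xi\|^2\le vt^{3/2}/d$.*

Let $\Pi_j$ project onto view $j$, and let $\mathbf u_i$ be the columns of $U$. Then $\xi_j=v\sum_i\omega_i\,\mathbf u_i'(\Pi_j-I/v)\mathbf u_i$. Complete $U$ to a uniform orthogonal matrix. The resulting quadratic terms are exchangeable and sum to zero, so their covariances are nonpositive. By (6), $\mathbb E\xi_j^2\le2\|\Omega_0\|_F^2/d\le2\kappa^2t/d$. Markov's inequality proves the claim.

We assume these four events below.

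### C.2 Locating the saddle point

Let $(\eta,\hat Z^\star)$ be a saddle point of
$$f(\eta,\hat Z)=\tfrac12\|\hat Z-Z\|_F^2+v\|F_\eta\hat Z\|_{\rm tr},$$
which exists by Lemma 2. Write $v\eta_j=1+\delta_j$, so that $\sum_j\delta_j=0$. At the uniform weights $\eta^0$, singular value thresholding gives the minimizer $\hat Z^0=\sqrt v\,U\Omega_0$.

If the rows of $\hat Z$ lie in the range of $\Omega_0$, Cauchy–Schwarz gives
$$v\|F_\eta\hat Z\|_{\rm tr}\le\frac v2\operatorname{tr}\Omega_0+\frac12\sum_j(1+\delta_j)\operatorname{tr}(\Omega_0^{-1}\hat Z_j'\hat Z_j), \tag{13}$$
with the inverse taken on that range. Equality holds at $(\eta^0,\hat Z^0)$.

Apply (13) to the matrix obtained by multiplying column $i$ of $Z_j$ by $\omega_i/(s_i+\delta_j)$, or by zero if $\omega_i=0$. The saddle point property and direct substitution give
$$0\le f(\eta,\hat Z^\star)-f(\eta^0,\hat Z^0)\le\frac12\sum_j\sum_{i:\omega_i>0}(B_j)_{ii}\,\omega_i\Big(\delta_j-\frac{\delta_j^2}{s_i+\delta_j}\Big).$$
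Since $B_j\succeq I/2$ and $\operatorname{tr}\Omega_0\ge t/\kappa$, this implies
$$\frac{t}{2\kappa}\cdot\frac{\|\delta\|^2}{\kappa+\|\delta\|}\le\xi'\delta.$$
By (E4),
$$\|\delta\|=O(\|\xi\|/t)=O\big(t^{-1/4}\sqrt{v/d}\big). \tag{14}$$
In particular, all $\eta_j>0$ for large $t$.

Strong convexity in $\hat Z$, followed by (13) at $\hat Z^0$, gives
$$\tfrac12\|\hat Z^\star-\hat Z^0\|_F^2\le f(\eta,\hat Z^0)-f(\eta,\hat Z^\star)\le f(\eta,\hat Z^0)-f(\eta^0,\hat Z^0)\le\tfrac12\xi'\delta=o(v).$$
Let $\Omega$ be the matrix of Lemma 3 for $\hat Z^\star$, regarded as a $t\times t$ matrix. The last bound and (14) show that
$$\|\Omega^2-\Omega_0^2\|_{\rm sp}=o(1). \tag{15}$$

### C.3 Rank and contrasts

Optimality in $\hat Z$ gives $Z-\hat Z^\star=vF_\eta Y$, where $Y$ is a subgradient of the trace norm at $F_\eta\hat Z^\star$. Such a $Y$ is an isometry on the range of $\Omega$, and $Y\Omega=F_\eta\hat Z^\star$. Therefore
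$$\sqrt{\eta_j}\,Z_j=Y_j\big(\Omega+(1+\delta_j)I\big),\qquad \hat Z_j^\star=Z_j\,\Omega\big(\Omega+(1+\delta_j)I\big)^{-1}. \tag{16}$$
For $\mathbf z$ in the range of $\Omega$, the first identity yields
$$(1-\|\delta\|)\|\mathbf z\|\le\|F_\eta Z\mathbf z\|\le\sqrt{1+\|\delta\|}\;\|S\mathbf z\|.$$
Hence $\|S\mathbf z\|\ge\|\mathbf z\|/2$ on this range, which proves the rank bound in (a).

Put $\varphi(x)=\sqrt x/(x+1)$. The second identity in (16) gives
$$K_j=\varphi(\Omega)\,(SB_jS+E_j)\,\varphi(\Omega),\qquad \|E_j\|_{\rm sp}=O(|\delta_j|). \tag{17}$$
All the $K_j$ have the same trace by Lemma 3. The contrasts are therefore the matrices $K(\lambda)=\sum_j\lambda_jK_j$ with $\sum_j\lambda_j=0$. For such a unit $\lambda$, equations (14) and (17) give
$$\|K(\lambda)-Q'W(\lambda)Q\|_{\rm sp}=O(\|\delta\|)=o\big(\sqrt{t/d}\big),\qquad Q=PS\varphi(\Omega).$$

Approximate $x\mapsto\varphi(\sqrt x)$ uniformly by polynomials on a bounded interval. Then (15) implies $\|\varphi(\Omega)-\varphi(\Omega_0)\|_{\rm sp}=o(1)$. Since $S\varphi(\Omega_0)=\Omega_0^{1/2}$,
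$$\|Q-\Omega_0^{1/2}\|_{\rm sp}=O(c_2^{-1/2})+o(1).$$
The diagonal entries of $\Omega_0$ on $J$ are at least one. Thus (E1) and (E2) give
$$\|K(\lambda)\|_{\rm sp}=O\big(\sqrt{t/d}\big),\qquad \|K(\lambda)\|_F\ge\Big(\frac c\kappa-O(c_2^{-1/2})-o(1)\Big)\frac t{\sqrt d}.$$
For large $c_2$, every nonzero contrast has stable rank at least $c_3t$. This completes (a).

For (b), take $\mathbf x\ne0$ in the range of $\Omega$. Put $\mathbf z=\varphi(\Omega)\mathbf x$ and $\mathbf y=PS\mathbf z$. Then $\|\mathbf y\|\ge\|\mathbf z\|/4>0$, so we may rescale to $\|\mathbf y\|=1$. By (17) and (14), the vector $(\mathbf x'K_j\mathbf x)_j$ is within $o(\sqrt{v/d})$ of $(\|X_j\mathbf y\|^2/d)_j$, uniformly in $\mathbf x$. By (E3) it is not constant. Lemma 4(b) now gives $|||\hat Z^\star|||^*>\nu(\hat Z^\star)$.

Finally, suppose (1) equalled (2). By Lemma 2, an optimal reconstruction for (1) would also minimize (2), and the two norms would agree there. The squared loss makes $\hat Z^\star$ the unique minimizer of (2), so this is a contradiction. ■
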